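# The Amount of Conditional Dependence in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouckaert's coupling criterion reads conditional dependencies from a minimal I-map of a positive definite distribution, but does not tell how strong they are. For finite-valued variables, we show that the conditional mutual information of a coupled triple is at least the strength of the coupling arc times a percolation probability determined by the graph and the noise in the tables. Strength is measured given all other predecessors of the head of the arc.

For a coupled pair of variables, this bound is the exact infimum over all finite value sets. For an uncoupled pair, no positive multiple of the least arc strength is a lower bound. For sets we give a bound that adds over several arcs; when no noise is assumed, it is the exact infimum for every triple in every DAG. If strength is measured given only the other parents, we find the best constant for coupled pairs and show that the problem for sets is undecidable.

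**Keywords:** probabilistic network, minimal I-map, coupling, mutual information, percolation.

## 1 Introduction

A probabilistic network whose graph is a minimal I-map certifies dependencies as well as independencies. Bouckaert [1, Theorem 4.1] proved that, for positive definite distributions, two sets of variables that are *coupled* in the graph are conditionally dependent; see also [2]. Peña and co-authors gave criteria for polytrees and undirected graphs under further axioms [13, 14]. Faller and Janzing [6] use coupling to identify redundant tests in structure learning.

These criteria say only that a dependence is not zero. To detect it from data, one needs its size. This cannot be found by tracking errors through Bouckaert's derivation, because the derivation uses the intersection axiom. Kenig [8] showed that this axiom has no approximate version with a universal constant, even for positive distributions. The approximate version in [6] needs an extra near-independence. Quantitative results in other settings concern Gaussian networks [4] and Markov random fields with bounded interactions [7].

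In this paper we replace the conclusion of Bouckaert's theorem by an inequality that does not involve the sizes of the value sets. It implies his theorem for finite-valued variables and remains valid when the tables contain zeros. We then show that it is optimal for pairs, and that an additive version is optimal for all triples when no noise is assumed.

The closest work in method is that of Evans and Schulman [5] and Polyanskiy and Wu [15]. They bound from above the information passing from a source to a set of nodes, by removing the last node and applying a strong data-processing inequality. That recursion and its reading as site percolation are theirs. We show that coupling lets the recursion run on both sides of an arc at once, which bounds conditional dependence from below.

Section 2 recalls independence and coupling. Section 3 introduces the measures of dependence and noise, and Section 4 gives the results. The longer proofs are in the appendix.

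## 2 Conditional independence

Let $U$ be a finite set of variables, each with finitely many values. Juxtaposition denotes union, and braces around single variables are omitted. We write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$, and $D(X,Z,Y)$ otherwise.

Throughout, $G$ is a directed acyclic graph (DAG) on $U$, and $\theta$ is a total ordering in which all arcs point forward. The parents of $x$ form the set $\pi_x$, its predecessors form $U_x$, and $x\pi_x$ is its *family*. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors. A *network* on $G$ has a table $P(v|\pi_v)$ for each node and represents $P=\prod_v P(v|\pi_v)$. It is *positive definite* if $P>0$ everywhere.

A trail is *unblocked* by $Z$ if its head-to-head nodes lie in $\mathrm{An}(Z)$ and its other nodes lie outside $Z$. We write $\langle X,Z,Y\rangle$ if no trail from $X$ to $Y$ is unblocked. Equivalently, $Z$ separates $X$ from $Y$ in the *moral graph* of $\mathrm{An}(XYZ)$, which joins two nodes when both belong to the family of one node of that set [9].

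The graph $G$ is an *I-map* if $\langle X,Z,Y\rangle$ always implies $I(X,Z,Y)$. This holds exactly when $P$ is represented by a network on $G$ [9, 12]. An I-map is *minimal* if no graph $G-e$ obtained by deleting an arc is an I-map.

**Definition 2.1** (Bouckaert [1]) *A triple $(X,Z,Y)$ of disjoint sets is* **coupled** *through the arc $e=y\to x$ and the set $Q$ if*

- *one end of $e$ is in $X$ and the other is in $Y$;*
- *$\pi_x\subseteq XYZ$;*
- *$Z\subseteq Q\subseteq XYZ\setminus\{x,y\}$, and $\langle x,Q,y\rangle$ holds in $G-e$.*

For single nodes $X=\{x\}$ and $Y=\{y\}$, the only possible $Q$ is $Z$.

## 3 Measuring conditional dependencies

We write $H$ for entropy and $J(X;Y|Z)$ for conditional mutual information, in bits. The arguments of $J$ may overlap. For disjoint sets, $D(X,Z,Y)$ means $J(X;Y|Z)>0$.

By the chain rule, $J(X;Y|Z)$ cannot increase when variables of $X$ or $Y$ are dropped or moved into the condition. We call this *monotonicity*. Expanding $J(XW;Y|Z)$ in two ways gives

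$$J(W;Y|XZ)=0\ \Longrightarrow\ J(X;Y|ZW)=J(X;Y|Z)-J(W;Y|Z), \tag{1}$$

$$|J(X;Y|ZW)-J(X;Y|Z)|\le H(W). \tag{2}$$

**Definition 3.1** *The* **strength** *and the* **local strength** *of an arc $e=y\to x$ are*

$$s(e)=J(x;y\,|\,U_x\setminus y),\qquad \ell(e)=J(x;y\,|\,\pi_x\setminus y).$$

The strength measures the dependence that is tested when the network is built from $\theta$ [1, Section 2]. The local strength measures the corresponding statement in the dependency base [1, Section 3].

**Lemma 3.1** *Let $e=y\to x$. If $\pi_x\setminus y\subseteq R\subseteq U_x\setminus y$, then $s(e)\le J(x;y|R)\le\ell(e)$. If $P$ is positive definite and $G$ is a minimal I-map, then $s(e)>0$.*

**Proof:** The inequalities follow from (1) and $I(x,\pi_x,U_x\setminus\pi_x)$. If $s(e)=0$ and $P>0$, the intersection axiom [12] makes $x$ independent of its remaining predecessors given $\pi_x\setminus y$. Then $G-e$ is an I-map. □

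Conversely, if all local strengths are positive then $G$ is minimal, because $G-e$ can be an I-map only if $\ell(e)=0$.

The *contraction coefficient* $\eta_v$ of the table of $v$ is the least nonnegative number such that $J(T;v)\le\eta_vJ(T;\pi_v)$ whenever $(T,\pi_v)$ has an arbitrary distribution and $v$ is drawn from $\pi_v$ by the table. It is at most the largest total variation distance between two rows of the table ([3]; see [15, Section 2.1]). Averaging over the values of $W$ gives

$$J(T;v|W)\le\eta_v\,J(T;\pi_v|W)\qquad\text{for }T,W\subseteq U_v. \tag{3}$$

**Definition 3.2** *Fix numbers $\gamma_v\in(0,1]$ for $v\in U$. A* **$\gamma$-network** *is a network on $G$, with any finite value sets, in which $\eta_v\le\gamma_v$ for all $v$. It is* **admissible** *if it is positive definite and has $G$ as a minimal I-map.*

The choice $\gamma\equiv1$ assumes no noise at all. Every positive definite network is a $\gamma$-network for some $\gamma$ with all $\gamma_v<1$.

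Given positive numbers $\lambda(e)$ on the arcs, the *guaranteed dependence* of a triple is

$$\Phi(X,Z,Y;\lambda)=\inf J(X;Y|Z),$$

where the infimum is over all admissible networks with $s(e)\ge\lambda(e)$ for every arc.

## 4 Graphical criteria for the amount of dependence

Declare each node $v$ *open* with probability $\gamma_v$, independently. The symbols $\Pr$ and $\mathbb E$ refer to this experiment.

**Definition 4.1** *Fix a node $x$. A* **late path** *is a directed path $u\to v_1\to\dots\to v_k$ with $k\ge1$, $u\in xU_x$, and all $v_i$ later than $x$. The node $u$ is* **exposed** *to a set $Q$ if there is such a path with $v_k\in Q$ and all $v_i$ open. An arc $e=y\to x$ is* **shielded** *from $Q$ if neither $x$ nor $y$ is exposed to $Q$. The probability of this event is $\rho(e,Q)$.*

Late paths for an arc are always taken with respect to its head. All our lower bounds rest on the following lemma.

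**Lemma 4.1** *Let $\emptyset\ne A\subseteq\pi_x$, and let $Q$ be disjoint from $xA$ with $\pi_x\subseteq AQ$. Suppose that, for every $y\in A$, $\langle x,AQ\setminus y,y\rangle$ holds in $G-(y\to x)$. Let $L\subseteq xU_x$ be the random set of nodes exposed to $Q$. Then every $\gamma$-network satisfies*

$$J(x;A|Q)\ \ge\ \mathbb E\,J\big(x;A\,\big|\,(Q\cap U_x)\cup L\big).$$

**Theorem 4.1** *If $(X,Z,Y)$ is coupled through $e$ and $Q$, then every $\gamma$-network satisfies*

$$J(X;Y|Z)\ \ge\ \rho(e,Q)\,s(e).$$

Let $e=y\to x$, and let $C$ be a set of nodes later than $x$ that meets every late path from $x$ or $y$ to $Q$. Then $\rho(e,Q)\ge\prod_{v\in C}(1-\gamma_v)$. With Lemma 3.1, this gives Bouckaert's conclusion $D(X,Z,Y)$. It also shows that positivity can be weakened: it suffices that $s(e)>0$ and that any two rows of each table in $C$ have overlapping supports.

For example, take arcs $y\to x$, $y\to w$ and $w\to z_i$ for $i=1,\dots,k$. Let $w$ be later than $x$, and let all $\gamma_v$ equal $\gamma$. Then

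$$J(x;y|z_1\dots z_k)\ge\big(1-\gamma+\gamma(1-\gamma)^k\big)\,J(x;y).$$

A fraction $1-\gamma$ of the dependence survives any number of observations.

For sets, several arcs may contribute.

**Definition 4.2** *For a triple $(X,Z,Y)$, put $Q_x=Z\cup(XY\cap U_x)$. An arc $e=y\to x$ is* **crossing** *if it satisfies the first two conditions of Definition 2.1. It is* **firm** *if in addition $\langle x,Q_x\setminus y,y\rangle$ holds in $G-e$. With $\max\emptyset=0$, define*

$$\Lambda(X,Z,Y;\lambda)=\sum_{x\in XY}\mathbb E\,\max\{\lambda(y\to x):\ y\to x\text{ is firm and shielded from }Z\}.$$

**Theorem 4.2** *For all disjoint $X,Y,Z$, every $\gamma$-network satisfies*

$$J(X;Y|Z)\ge\Lambda(X,Z,Y;s).$$

*Moreover, $\Phi(X,Z,Y;\lambda)=\Lambda(X,Z,Y;\lambda)$ for all positive $\lambda$, provided that each crossing arc $e=y\to x$ satisfies one of the following:*

- *(a) $\rho(e,Z)=0$;*
- *(b) $e$ is firm, and no late path from $y$ to $Z$ meets the set, $X$ or $Y$, that contains $x$.*

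When no noise is assumed, the proviso always holds.

**Corollary 4.1** *Let $\gamma\equiv1$. For every DAG, every triple and all positive $\lambda$,*

$$\Phi(X,Z,Y;\lambda)=\sum_{x\in XY}\max\{\lambda(y\to x):\ y\to x\text{ is crossing, and no late path leads from }x\text{ or }y\text{ to }Z\}.$$

**Proof:** All nodes are open. A crossing arc $e=y\to x$ with such a late path satisfies (a). If there is no such path, then $x$ has no child in $\mathrm{An}(xQ_x)$. In the moral graph of this set in $G-e$, the only neighbours of $x$ are then $\pi_x\setminus y\subseteq Q_x\setminus y$. So $e$ is firm and satisfies (b). □

This formula can be evaluated in polynomial time. In particular, it identifies exactly the triples whose dependence is bounded away from zero by the arc strengths alone.

For single nodes we can treat every $\gamma$. Coupling is then exactly the condition for a lower bound proportional to arc strength.

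**Theorem 4.3** *Let $x,y\notin Z$ be distinct nodes, and let $\gamma$ be arbitrary.*

1. *If $(x,Z,y)$ is coupled through $e$, then $\Phi(x,Z,y;\lambda)=\rho(e,Z)\lambda(e)$ for all positive $\lambda$.*
2. *If $(x,Z,y)$ is not coupled, then for every $c>0$ some admissible network satisfies $J(x;y|Z)<c\,s(e)$ for all arcs $e$.*

We now turn to local strengths. By Lemma 3.1, part 2 holds for them as well. The constant in part 1 changes, because the information that $y$ passes to $x$ may originate in ancestors of $y$ and reach $Z$ from there.

**Definition 4.3** *Let $(x,Z,y)$ be coupled through $e=y\to x$, and put $B=\pi_x\setminus y$.*

- *The* **blocks** *are the connected components of the moral graph of $\mathrm{An}(B)$ after $B$ is deleted, together with the singletons $\{u\}$ for $u\in\mathrm{An}(x)\setminus(\mathrm{An}(B)\cup\{x\})$.*
- *A directed path, possibly of length zero, is* **free** *if it avoids $B$.*
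- *A block is a* **source** *if a free path leads from it to $y$.*
- *A block is* **safe** *if no free path from it to $Z$ has all of its nodes outside $\mathrm{An}(x)$ open.*

*Let $\kappa(e,Z)$ be the minimum of $\Pr(K\text{ is safe})$ over all sources $K$.*

**Theorem 4.4** *If $(x,Z,y)$ is coupled through $e$, then every $\gamma$-network satisfies*

$$J(x;y|Z)\ge\kappa(e,Z)\,\ell(e).$$

*No larger constant is valid for all admissible networks.*

For example, take arcs $w_1\to y\leftarrow w_2$, $y\to x$ and $w_i\to z_i$, with $Z=\{z_1,z_2\}$. The best constant is $\min(1-\gamma_{z_1},1-\gamma_{z_2})$.

For sets, local strengths admit no formula like that of Corollary 4.1.

**Theorem 4.5** *Let $\gamma\equiv1$. The following problem is undecidable. Given $G$, disjoint sets $X,Y$, and nonnegative integers $\lambda(e)$ and $b$, is the infimum of $J(X;Y)$ over admissible networks with all $\ell(e)\ge\lambda(e)$ at most $b$?*

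## 5 Conclusions

A coupled dependence retains an explicit fraction of the strength of its arc. For coupled pairs we found the best fraction, for both notions of strength and all noise levels. For arbitrary triples we found the exact dependence guaranteed by the strengths $s$ when no noise is assumed.

Two questions are left open. For sets under a noise assumption, we determined $\Phi$ only under the proviso of Theorem 4.2. Also, optimality was proved over all finite value sets, so better constants may exist for binary variables.

## Appendix

**Proof of Lemma 4.1:** Let $V=\mathrm{An}(xAQ)$. Form an undirected graph $M$ on $V\setminus Q$ by joining two nodes when both lie in the family of some $v\in V\setminus x$.

No path in $M$ leads from $x$ to $A$. Otherwise, stop such a path at its first node $y\in A$. Deleting $y\to x$ does not change $\mathrm{An}(xAQ)$. So the path lies in the moral graph of $V$ in $G-(y\to x)$ and avoids $AQ\setminus y$, contrary to the hypothesis.

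Let $V_1$ be the component of $x$ in $M$, and put $V_2=V\setminus QV_1$. Then $A\subseteq V_2$, and the family of each $v\in V\setminus x$ lies in $V_1Q$ or in $V_2Q$.

Fix $v\in V$ later than $x$, and put $N=V\cap U_v$ and $Q'=Q\cap U_v$. The set $N$ contains its own ancestors, so $P(N)=\prod_{u\in N}P(u|\pi_u)$. The only factor involving both $V_1$ and $V_2$ is the table of $x$, and it involves only $xAQ'$. Hence the product splits once $xQ'$ is fixed, and also once $AQ'$ is fixed:

$$J(N\cap V_1;N\cap V_2\,|\,xQ')=J(N\cap V_1;N\cap V_2\,|\,AQ')=0. \tag{4}$$

Write $f(W)=J(x;A|W)$, and let $Q'\subseteq W\subseteq N$. Suppose that $\pi_v\subseteq V_1Q$. By (4) and monotonicity, $J(\pi_v;A|xW)=0$. By (3), also $J(v;A|xW)=0$. So (1) gives

$$f(Wv)=f(W)-J(v;A|W),\qquad f(W\pi_v)=f(W)-J(\pi_v;A|W).$$

If $\pi_v\subseteq V_2Q$, the same argument applies with the roles of $x$ and $A$ exchanged. In both cases (3) yields

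$$f(Wv)\ \ge\ (1-\gamma_v)f(W)+\gamma_v f(W\pi_v). \tag{5}$$

Now start with the set $Q$ and visit the nodes of $V$ later than $x$ in decreasing order. If the visited node $v$ is in the current set, remove it and, if $v$ is open, insert $\pi_v$.

When $v$ is visited, the current set contains $Q\cap U_v$, lies in $v\cup(V\cap U_v)$, and is independent of whether $v$ is open. By (5), the expected value of $f$ never increases. A node is inserted at some step exactly when it starts a directed path of positive length to $Q$ whose other nodes are open and later than $x$. So the final set is $(Q\cap U_x)\cup L$. □

**Proof of Theorem 4.1:** Let $e=y\to x$. Add $\pi_x\setminus y$ to $Q$. These nodes are ancestors of $x$ in $G-e$, so the relevant moral graph is unchanged and the separation persists. They precede $x$, so $\rho(e,Q)$ is unchanged too.

By monotonicity and Lemma 4.1 with $A=\{y\}$,

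$$J(X;Y|Z)\ge J(x;y|Q)\ge\mathbb E\,J\big(x;y\,|\,(Q\cap U_x)\cup L\big).$$

When $e$ is shielded, the last condition lies between $\pi_x\setminus y$ and $U_x\setminus y$. The quantity under the expectation is then at least $s(e)$ by Lemma 3.1. □

The constructions below use the familiar device of adding independent uniform keys, as in the coins and bell example [12]. The next lemma makes them admissible.

**Lemma A1** *Suppose that, for every $v$, any two rows of the table of $v$ have total variation distance at most $\gamma_v$. Then the network is a limit of admissible networks on fixed finite value sets.*

**Proof:** Give every variable at least two values, adding values of probability zero and copying rows where necessary. For each $v$, choose a positive table whose rows are pairwise distinct and within distance $\gamma_v$ of each other. Mix it into the given table with weight $\delta>0$. The result is a positive definite $\gamma$-network. Two given rows coincide for at most one $\delta$. So for all small $\delta$ every local strength is positive, and $G$ is minimal. □

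**Proof of Theorem 4.2:** *The inequality.* Repeatedly splitting off the last node of $XY$ by the chain rule, as in the conservation law of [11], gives

$$J(X;Y|Z)=\sum_{x\in X}J\big(x;Y\cap U_x\,|\,Z\cup(X\cap U_x)\big)+\sum_{x\in Y}J\big(x;X\cap U_x\,|\,Z\cup(Y\cap U_x)\big).$$

Fix $x$, and let $A$ be the set of tails of the firm arcs into $x$. We may assume $A\neq\emptyset$. Put $Q=Q_x\setminus A$. By monotonicity and Lemma 4.1, the term of $x$ is at least

$$J(x;A|Q)\ge\mathbb E\,J(x;A|R),\qquad R=(Q\cap U_x)\cup L.$$

The sets $Q$ and $Z$ have the same nodes later than $x$. So if $y\in A$ and $y\to x$ is shielded from $Z$, then $x,y\notin R$. In that case Lemma 3.1 gives

$$J(x;A|R)\ge J(x;y\,|\,RA\setminus y)\ge s(y\to x).$$

Take the maximum over such $y$, then the expectation, and sum over $x$. It follows also that $\Phi\ge\Lambda$.

*The construction.* For the reverse inequality, we build a network from finitely many *layers*. A layer has a head $x$, a nonempty set $A\subseteq\pi_x$, a size $t>0$ and a modulus $q$. It has one message $\mu_u\in\mathbb Z_q$ for each $u\in xA$, and some of these messages are marked as *relayed*.

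Each node $v$ tosses two private independent coins, which it uses for all layers. It is open with probability $\gamma_v$ and *active* with probability $\varepsilon$. In each layer:

- A node $y\in A$ that is open and active draws $\mu_y$ uniformly and independently, and holds it.
- The head holds $\mu_x=\sum_{y\in A}\mu_y$ if it is open and every $y\in A$ holds its message.
- If $\mu_u$ is relayed, a node $v\ne u$ on a late path from $u$ to $Z$ holds $\mu_u$ if $v$ is open and some parent holds $\mu_u$. It copies from the first such parent.

The value of a node is the labelled list of the messages it holds. Every row of the table of $v$ gives mass at least $1-\gamma_v$ to the empty list, so Lemma A1 applies.

The head of a layer holds its message with probability $p=\gamma_x\prod_{y\in A}(\varepsilon\gamma_y)$. Choose $q=\lceil2^{t/p}\rceil$, so that $p\log q\to t$ as $\varepsilon\to0$.

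Let $\Pi$ record which nodes hold which messages, without their values. It has boundedly many values and is empty with probability at least $1-|U|\varepsilon$. Thus $H(\Pi)\to0$, and by (2) we may condition on $\Pi$ at a cost of $o(1)$. Given $\Pi$, the layers are independent, so their contributions to each conditional mutual information add.

For $y\in A$, the nodes of $U_x\setminus y$ hold no messages of the layer except the other summands. The layer therefore contributes $p\log q$ to $s(y\to x)$, which is $t$ in the limit. Call its contribution to $J(X;Y|Z\Pi)$ its *cost*. We use four kinds of layers.

1. Let $e=y\to x$ not join $X$ to $Y$. Take $A=\{y\}$ and $t=\lambda(e)$, and relay nothing. One of $X,Y$ holds no message, so the cost is zero.

2. Let $e=y\to x$ join $X$ to $Y$, and let $x$ have a parent $w\notin XYZ$. Take $A=\{y,w\}$ and $t=\lambda(e)$, and relay nothing. The cost is zero because $\mu_y$ and $\mu_y+\mu_w$ are independent.

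3. Let $e=y\to x$ be crossing with $\rho(e,Z)=0$. With positive probability, only the nodes with $\gamma_v=1$ are open. Some end $u$ of $e$ is exposed in that configuration, and hence almost surely. Take $A=\{y\}$ and $t=\lambda(e)$, and relay only $\mu_u$. Either $Z$ learns $\mu_y$, or no node other than $y$ holds a message. The cost is zero.

4. Let $y_1\to x,\dots,y_k\to x$ be the remaining arcs into $x$. They are crossing and satisfy (b). Order them so that their weights satisfy $\lambda_1\ge\dots\ge\lambda_k$, and put $\lambda_{k+1}=0$. For each $j$ with $\lambda_j>\lambda_{j+1}$, take $A=\{y_1,\dots,y_j\}$ and $t=\lambda_j-\lambda_{j+1}$, and relay every message.

Consider layer $j$ of the fourth kind. By (b), the side containing $x$ holds only copies of $\mu_x$. If $x$ holds $\mu_x$ and none of the first $j$ arcs is shielded, then $Z$ holds $\mu_x$ or all its summands. Shielding depends only on nodes later than $x$, so it is independent of whether $x$ holds $\mu_x$. The cost is therefore at most

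$$p\log q\cdot\Pr(\text{some }y_i\to x\text{ with }i\le j\text{ is shielded}).$$

As $\varepsilon\to0$, the sum of these bounds over $j$ tends to $\mathbb E\max\{\lambda_i:y_i\to x\text{ is shielded}\}$. This is the term of $x$ in $\Lambda$.

We have obtained $\liminf s(e)\ge\lambda(e)$ for all arcs and $\limsup J(X;Y|Z)\le\Lambda(X,Z,Y;\lambda)$. Apply this to $(1+\delta)\lambda$, so that $s(e)>\lambda(e)$ for small $\varepsilon$. Lemma A1 and continuity give $\Phi\le(1+\delta)\Lambda$ for every $\delta>0$. □

**Proof of Theorem 4.3:** In part 1, $e$ is the only crossing arc and it is firm. No late path from its tail contains its head, so Theorem 4.2 applies.

For part 2, each node is a tuple of *spins* with values $\pm1$. The spins come in independent groups, whose contributions to $J$ add. All tables will be positive and tend to uniform tables as $\varepsilon\to0$, and all strengths will be positive. So the network is admissible for small $\varepsilon$.

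For each arc $u\to v$ that does not join $x$ and $y$, put a uniform spin $a$ at $u$ and a spin $b$ at $v$ with $P(b|a)=(1+\varepsilon ab)/2$. This contributes $\Theta(\varepsilon^2)$ to $s(u\to v)$ and nothing to $J(x;y|Z)$. If $x$ and $y$ are not adjacent, we are done. Otherwise we may assume that $e=y\to x$ is an arc.

Suppose $x$ has a parent $w\notin yZ$. Put uniform spins $a,a'$ at $y,w$, and a spin $b$ at $x$ with $P(b|a,a')=(1+\varepsilon aa'b)/2$. Then $s(e)>0$ and still $J(x;y|Z)=0$.

In the remaining case, $\pi_x\subseteq yZ$ and $G-e$ has a trail from $x$ to $y$ that is unblocked by $Z$. We turn it into a walk, as in [16]. At each head-to-head node outside $Z$, insert a round trip along a shortest directed path to $Z$. Then keep the part from the last occurrence of $x$ to the next occurrence of $y$.

This gives a walk $x=u_0,u_1,\dots,u_m=y$ whose interior avoids $x$ and $y$. An interior position is head-to-head exactly when its node is in $Z$. The first arc points out of $x$, since $\pi_x\setminus y\subseteq Z$.

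Put a separate spin $\sigma_i$ at $u_i$ for each position $i$. For $i\ge1$, draw it with probability

$$\tfrac12\Big(1+\varepsilon\sigma_i\sum_j\sigma_j\Big),$$

where $j$ runs over the neighbouring positions whose arc points to position $i$. Draw $\sigma_0$ with probability $(1+\beta\sigma_0\sigma_m)/2$, where $\beta$ is chosen below. All these dependencies follow arcs of $G$.

Let $z$ denote the values of the head-to-head spins. Then

$$P(\sigma_0,\sigma_m|z)\ \propto\ (1+\beta\sigma_0\sigma_m)\,M_z(\sigma_0,\sigma_m),$$

where $M_z$ is a product of $2\times2$ matrices, say $r$ of them. There is one for each pair of successive positions that are not head-to-head. If the two positions are adjacent, the matrix is $(1+\varepsilon ab)_{a,b}$, with determinant $4\varepsilon$. If they enclose a head-to-head position $i$, it is $(1+\varepsilon z_i(a+b))_{a,b}$, with determinant $-4\varepsilon^2$.

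Hence $\det M_z=\tau4^r\varepsilon^m$ for a sign $\tau$ that does not depend on $z$. Each entry of $M_z$ is $2^{r-1}(1+O(\varepsilon))$, so its odds ratio is

$$\frac{M_z(+,+)\,M_z(-,-)}{M_z(+,-)\,M_z(-,+)}=1+4\tau\varepsilon^m+O(\varepsilon^{m+1}).$$

The factor $1+\beta\sigma_0\sigma_m$ has odds ratio $1+4\beta+O(\beta^2)$. Take $\beta=-\tau\varepsilon^m$. For every $z$, the table $P(\sigma_0,\sigma_m|z)$ then has odds ratio $1+O(\varepsilon^{m+1})$ and entries tending to $1/4$. Bounding mutual information by the $\chi^2$ distance to the product of the marginals gives $J(x;y|Z)=O(\varepsilon^{2m+2})$.

Given $U_x\setminus y$, the spin $\sigma_m$ is asymptotically uniform, and $\sigma_0$ agrees with it with probability $(1+\beta)/2$. So $s(e)=\Theta(\varepsilon^{2m})$. All strengths are thus at least a constant times $\varepsilon^{2m}$, and the claim follows as $\varepsilon\to0$. □

**Proof of Theorem 4.4:** *The inequality.* The statement does not involve $\theta$, so choose $\theta$ with $U_x=\mathrm{An}(x)\setminus x$. Lemma 4.1 gives

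$$J(x;y|Z)\ge\mathbb E\,J(x;y|R),\qquad R=(Z\cap U_x)\cup L\supseteq B. \tag{6}$$

Attach a random variable $\xi_K$ to each block $K$. If $K\subseteq\mathrm{An}(B)$, it is the value of $K$. If $K=\{u\}$ lies outside $\mathrm{An}(B)$, write $u$ as a function of $\pi_u$ and an independent finite-valued noise variable, and let $\xi_K$ be that noise. Three facts follow.

- Given $B$, the $\xi_K$ are mutually independent, because $P(\mathrm{An}(B))$ factorizes over the components.
- By induction along $\theta$, each $u\in U_x\setminus B$ is a function of $B$ and those $\xi_K$ for which a free path leads from $K$ to $u$.
- Given $yB$, the node $x$ is independent of $U_x$ and all the $\xi_K$ jointly.

Number the sources $K_1,\dots,K_r$, with variables $\xi_1,\dots,\xi_r$, and put $a_i=J(x;\xi_i|B\xi_1\dots\xi_{i-1})$. By the last two facts,

$$\sum_i a_i=J(x;\xi_1\dots\xi_r|B)=J(x;y|B)=\ell(e).$$

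Fix the open nodes, and let $S$ index the safe sources. We claim that $J(x;y|R)\ge\sum_{i\in S}a_i$. We may assume $S\ne\emptyset$. Then $x$ is not exposed, since every source has a free path through $y$ to $x$. Each node of $R\setminus B$ is in $Z$ or is exposed, so no free path reaches it from a safe source.

Hence $R$ is a function of $B$ and the tuple $\xi'$ of all block variables other than $\xi_S$. By (1) and the last two facts,

$$J(x;y|R)\ \ge\ J(x;y|B\xi')\ =\ J(x;\xi_S|B\xi').$$

Expand the right side by the chain rule in increasing order of $i\in S$. The condition in term $i$ consists of $B\xi_1\dots\xi_{i-1}$ and some further block variables $\xi''$. By the first fact, that term equals $J(x\xi'';\xi_i|B\xi_1\dots\xi_{i-1})$, which is at least $a_i$. This proves the claim, and (6) gives

$$J(x;y|Z)\ge\sum_i\Pr(K_i\text{ is safe})\,a_i\ge\kappa(e,Z)\,\ell(e).$$

*Optimality.* Fix a source $K$, a spanning tree of $K$ in the moral graph (empty if $K$ is a singleton), and a modulus $q$. Each node $v$ tosses a private coin and is open with probability $\gamma_v$. A node of $\mathrm{An}(x)$ is *alive* if it is open and all its parents are alive. Any other node is alive if it is open. Nodes that are not alive take a special blank value, so Lemma A1 applies.

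Each living $u\in K$ draws an independent uniform message $\mu_u\in\mathbb Z_q$. The message is copied along all free paths of living nodes. For each tree edge $\{u,u'\}$, choose $v\in\mathrm{An}(B)$ whose family contains $u$ and $u'$, and a directed path from $v$ to $B$. The living nodes of this path hold the difference $\mu_u-\mu_{u'}$.

Condition on all coins. By (2), this changes each information by at most $|U|$. If $x$ is not alive, it is constant. It is alive exactly when all of $\mathrm{An}(x)$ is open. This event has a probability $p>0$ and is independent of whether $K$ is safe.

On this event, $B$ holds exactly the tree differences. Given these, each $\mu_u$ is uniform and determines all the others. Both $x$ and $y$ hold some $\mu_u$, while $Z$ holds one exactly when $K$ is not safe. Thus, as $q\to\infty$,

$$\ell(e)=p\log q+O(1),\qquad J(x;y|Z)=p\,\Pr(K\text{ is safe})\log q+O(1).$$

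Choose $K$ to attain the minimum and apply Lemma A1. □

For the last proof, let $\mathcal E_n$ be the closure of the set of entropy vectors $(H(y_A))_{A\subseteq[n]}$ of finite-valued variables $y_1,\dots,y_n$, where $y_A=(y_i)_{i\in A}$. It is a convex cone (see [17, Section 2.2]). We use two results.

- Yashfe [17, Theorem 1]: no algorithm decides, given $n$ and an integer vector $h$, whether $h\in\mathcal E_n$.
- Li and El Gamal [10, Theorem 1]: for finite-valued $u$ and $y$, one can represent $y$ as a function of $u$ and a finite-valued variable $\xi$ independent of $u$, with $J(u;\xi|y)\le\log(J(u;y)+1)+4$.

**Proof of Theorem 4.5:** Let an integer vector $h$ be given, and put $b=h([n])$. We may assume that $h(\emptyset)=0$ and $0\le h(A)\le b$ for all $A$, since otherwise $h\notin\mathcal E_n$.

Take a root $u$ with children $y_1,\dots,y_n$. For each $A\subseteq[n]$, add a node $t_A$ with parents $uy_A$, a node $c_A$ with parents $y_A$, and a node $x_A$ with parent $c_A$. Let $X$ consist of $u$ and all $x_A$, and let $Y$ consist of the other nodes. Put

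$$\lambda(u\to t_A)=b-h(A),\qquad\lambda(c_A\to x_A)=h(A),$$

and $\lambda=0$ on the other arcs. We show that the infimum is at most $b$ if and only if $h\in\mathcal E_n$.

Let $h\in\mathcal E_n$ and $\delta>0$. Choose $y_1,\dots,y_n$ whose entropy vector $g$ is close to $(1+\delta)h$. Put $u=t_A=(y_1,\dots,y_n)$ and $x_A=c_A=y_A$. The two kinds of weighted arcs have local strengths $g([n])-g(A)$ and $g(A)$. So all constraints with $\lambda(e)>0$ hold strictly, while $J(X;Y)=g([n])$. By Lemma A1, the infimum is at most $(1+\delta)b$ for every $\delta>0$.

Conversely, suppose that a network meets the constraints and has $J(X;Y)\le b+\delta$. Put $g(A)=J(u;y_A)$. Then

$$b+\delta\ge J(u;Y)\ge J(u;y_At_A)\ge g(A)+b-h(A),$$

so $g(A)\le h(A)+\delta$. Taking $A=\emptyset$ gives $J(u;Y)\ge b$, and hence $J(x_A;c_A|u)\le\delta$ for every $A$. Therefore

$$h(A)\le J(x_A;c_A)\le J(u;c_A)+\delta\le g(A)+\delta.$$

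Since $\delta$ can be arbitrarily small and $\mathcal E_n$ is closed, it remains to show that $g\in\mathcal E_n$.

Let $\bar u,\bar y_1,\dots,\bar y_n$ consist of $k$ independent copies of $u,y_1,\dots,y_n$. Apply the result of Li and El Gamal to each pair $(\bar u,\bar y_i)$, obtaining $\xi_i$. The $\bar y_i$ are independent given $\bar u$, so we may take $\bar u,\xi_1,\dots,\xi_n$ to be mutually independent.

The vector $A\mapsto H(\bar y_A|\xi_1\dots\xi_n)$ is an average of entropy vectors, so it lies in $\mathcal E_n$. Its entries are

$$H(\bar y_A|\xi_A)=J(\bar u;\bar y_A\xi_A)=k\,g(A)+J(\bar u;\xi_A|\bar y_A).$$

The pairs $(\xi_i,\bar y_i)$ are independent given $\bar u$, so

$$J(\bar u;\xi_A|\bar y_A)=H(\xi_A|\bar y_A)-\sum_{i\in A}H(\xi_i|\bar u\bar y_i)\le\sum_{i\in A}J(\bar u;\xi_i|\bar y_i)=O(\log k).$$

Dividing by $k$ and letting $k\to\infty$ gives $g\in\mathcal E_n$. □
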